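# Lifetime of the Kernel Limit and Failure of Descent for a Class of Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lam, Sirignano and Spiliopoulos studied a recurrent neural network with $N$ hidden units and output normalisation $N^{-\beta}$, trained online by truncated backpropagation. They proved that it follows a kernel ODE for $O(N)$ steps, and that the loss decreases along this ODE. We determine how long these conclusions last. For all data in their class and every truncation length, the predictions follow the ODE for $O(N^{2-\beta})$ steps. They do so for $cN^{2-\beta}\log N$ steps if the limiting loss converges at a polynomial rate, and this order is sharp. After that time descent can fail, although every weight is still within $o(1)$ of its initial value. Up to a vertical scale and an arbitrarily small error, the excess loss can then follow any continuous periodic curve of non-positive mean, for order $\log N$ periods. The condition on the mean is necessary. The examples use the logistic activation, Gaussian input weights and one-hot inputs.

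## 1 Introduction

A recurrent neural network (RNN) summarises the past of a data sequence in a hidden layer. It is usually trained by truncated backpropagation through time (tBPTT), which keeps only the last $\tau$ steps of the chain rule. A truncated gradient need not be a descent direction, and one may ask whether width removes this defect.

Lam, Sirignano and Spiliopoulos [1] considered the network

$$
S^i_{k+1}=\sigma\big((W^i_k)^\top X_k+v_k\big),\qquad v_k=\frac1N\sum_{j=1}^NB^j_kS^j_k,\qquad \hat Y_k=\frac1{N^\beta}\sum_{i=1}^NC^i_kS^i_{k+1},\tag{1.1}
$$

with $S_0=0$ and $1/2<\beta<1$. The parameters are updated once per observation of a single sequence $(X_k,Y_k)$. For fixed $T$ and $k\le NT$, they proved convergence to a neural tangent kernel ODE, in the sense of [2], whose loss is non-increasing [1, Theorem 3.3 and Proposition 3.5]. On this time scale it suffices to take $\tau=1$.

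We show how far these conclusions extend in time.

1. The kernel limit holds for $O(N^{2-\beta})$ steps, and for $cN^{2-\beta}\log N$ steps under a rate condition on the limit (Theorem 3.1).
2. For token data, a cubic ODE takes over at that point (Theorem 3.2). On the task of recalling the input $J$ steps back, the kernel limit breaks down at an explicit multiple of $N^{2-\beta}\log N$ if $\tau\ge J$, and at no such multiple if $\tau<J$ (Corollary 3.3).
3. For token data, the cumulative loss remains at most that of the kernel limit. This inequality is the only constraint on the shape of a periodic loss curve, for every finite $\tau$ (Theorem 3.4).

The mechanism is as follows. If $(W^i_0)^\top x$ has the same law for all inputs $x$, the infinite-width memory converges to a constant. A finite network retains a small trace of the past in $v_k$. The output can develop a steep slope in $v_k$ without changing its value at the limiting constant. The trace and the slope amplify one another. Their product affects the prediction when the weights have moved by about $N^{-(1-\beta)/2}$. The slope is trained with its exact gradient and the trace with a truncated one, so the pair need not form a gradient system.

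The closest results on long horizons concern gradient flow for a model whose output is multiplied by a large factor, which is $N^{1-\beta}$ here. Chizat, Oyallon and Bach [3] justify linearisation for times small compared with the square root of this factor. Boix-Adserà and Littwin [4] reach times small compared with the factor itself. Their matching example changes with the horizon, and they ask what happens just beyond it. These results do not cover online tBPTT. Kernel analyses of RNNs trained with full gradients on finite sequences appear in [5, 6], and untruncated online training at fixed width is analysed in [7]. Tallec and Ollivier [8] exhibit a small system on which tBPTT diverges. Our examples show that descent also fails in contractive networks as $N\to\infty$, while the weights stay near initialisation.

Escape from a plateau through a product of two factors is familiar from linear networks [9]. Learning through the second-order term of a wide network is studied in [10, 11]. Wang and Yang [12] prove a related amplification of sampling noise in the mean-field regime, and Ger and Barak [13] derive low-dimensional gradient flows for low-rank RNNs. In a gradient flow the loss is monotone, so Theorem 3.4 has no counterpart there. Our proofs borrow the potential argument for online least squares [14], the elimination of fast variables near a manifold of equilibria [15], and a solvable variant of Oja's flow [16].

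Section 2 gives the setting and Section 3 the results. Section 4 proves the long-time kernel limit, Section 5 derives the cubic ODE, and Section 6 constructs the examples. Appendix A collects the concentration estimates.

## 2 Assumptions, Data, and Model Architecture

### 2.1 Data generation

**Assumption 2.1.** The process $(X_k,Z_k)$ is a bounded Markov chain with $X_k\in\mathbb R^d$. Its kernel satisfies $\mathsf{Wass}_2(P(p,\cdot),P(p',\cdot))\le L|p-p'|$ for some $L<1$. The scalar target is $Y_k=f(X_k,Z_k,\xi_k)$, where $f$ is bounded and Lipschitz, and the $\xi_k$ are i.i.d. and independent of the chain.

### 2.2 Recurrent neural network

**Assumption 2.2.** The activation $\sigma$ belongs to $C^2_b(\mathbb R)$. The triples $\theta^i_0=(C^i_0,W^i_0,B^i_0)$ are i.i.d. with law $\lambda$ and independent of the data. Their three components are independent, and:

- $C^i_0$ is bounded and centred, with variance $\mu_{c^2}$;
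- $\mathbb E|W^i_0|^2<\infty$;
- $B^i_0$ has mean $\mu_b$ and second moment $\mu_{b^2}$, and $|B^i_0|\le K_b$, where $\bar q:=K_b\|\sigma'\|_\infty<1$.

These two assumptions hold throughout. They are implied by those of [1].

Write $\varsigma_{x,u}(w)=\sigma(w^\top x+u)$. The infinite-width memory is

$$u_{k+1}=\mu_b\int\varsigma_{X_k,u_k}\,d\lambda,\qquad u_0=0 .$$

The chain $H_k=(X_k,Z_k,Y_k,u_k)$ has a limiting invariant law $\mu$ by Lemma A.2. The examples belong to the following subclass.

**Assumption 2.3 (Token data).** The inputs $(X_k)_{k\in\mathbb Z}$ are i.i.d. with a law $\pi$ of full support on a finite set $\mathcal A\subset\mathbb R^d$. The target $Y_k$ is a fixed function of $X_k,\dots,X_{k-J}$. The law of $(W^i_0)^\top x$ is the same for all $x\in\mathcal A$, and $\sigma\in C^3_b(\mathbb R)$. Let $u^*$ be the unique solution of $u=\mu_b\int\varsigma_{x,u}\,d\lambda$. The $2|\mathcal A|$ functions

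$$\varsigma_x(w)=\sigma(w^\top x+u^*),\qquad \varsigma'_x(w)=\sigma'(w^\top x+u^*),\qquad x\in\mathcal A,$$

are linearly independent in $L^2(\lambda)$.

Token data satisfy Assumption 2.1 with $Z_k=(2^{-j}X_{k-j})_{1\le j\le J}$ and $L=1/2$.

**Example 2.4 (Standard token models).** Let $\sigma$ be logistic and $d\ge2$. Take $\pi$ uniform on the coordinate vectors multiplied by $\sqrt d$, and let

$$C^i_0\sim\mathrm{Unif}[-1,1],\qquad W^i_0\sim\mathcal N(0,I/d),\qquad B^i_0\sim\mathrm{Unif}[0,1].$$

The target is any function of finitely many inputs. Assumption 2.3 holds because $1$, $\sigma$ and $\sigma'=\sigma-\sigma^2$ are linearly independent. All the assumptions of [1] also hold: in their notation, $2K_b^2C_{\sigma'}^2=1/8$ and $q_0^2=9/32$.

### 2.3 Training the parameters

Angle brackets denote averages over units. We write $\langle\phi,\phi'\rangle=N^{-1}\sum_i\phi^i\cdot\phi'^i$ and $\|\phi\|^2=\langle\phi,\phi\rangle$. Fix $\alpha>0$ and an integer $\tau\ge1$, and put

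$$\epsilon=N^{\beta-1},\qquad h=\alpha/N,\qquad e_k=\hat Y_k-Y_k,\qquad S'_{k+1}=\sigma'(W_k^\top X_k+v_k).$$

With the learning rate $\alpha N^{2\beta-2}$ of [1], online tBPTT is

$$\theta_{k+1}=\theta_k-h\epsilon\,e_k\Phi_k,\tag{2.1}$$

where

$$
\Phi_k=\big(S_{k+1},\,C_kS'_{k+1}X_k,\,0\big)+D_k\sum_{l=1}^{\tau}\Gamma_{k,l}\big(0,\ \mathbb 1_{l<\tau}B_{k-l+1}S'_{k-l+1}X_{k-l},\ S_{k-l+1}\big).\tag{2.2}
$$

Here $D_k=\langle C_kS'_{k+1}\rangle$ and $\Gamma_{k,l}=\prod_{j=0}^{l-2}\langle B_{k-j}S'_{k-j}\rangle$. Terms with $l>k$ are zero.

**Remark 2.5.** For $\tau=1$ this is Algorithm 1 of [1], with two qualifications. First, the printed update of $B^i$ there contains $S^\ell_k$ inside the sum over $\ell$, where the chain rule gives $S^i_k$. We follow the chain rule. The distinction is immaterial in [1] but matters in Sections 5 and 6. Second, we do not clip the output. For token data the outputs remain polylogarithmic in $N$, so the clipping of [1] is never active. All results after Theorem 3.1 therefore hold with clipping as well.

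The abbreviation "w.h.p." means with probability tending to one as $N\to\infty$. The positive constants $c,\mathsf C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend on neither $N$ nor the time horizon.

## 3 Main Results

### 3.1 The kernel limit over long times

The kernel of [1] is $\mathcal K(f_1,f_2)=\int(f_1f_2+\mu_{c^2}\nabla f_1\cdot\nabla f_2)\,d\lambda$. The limiting predictor solves

$$
\partial_tg_t(x,u)=-\alpha\int\big(g_t(x',u')-y'\big)\,\mathcal K(\varsigma_{x,u},\varsigma_{x',u'})\,\mu(dx',dz',dy',du'),\qquad g_0=0.\tag{3.1}
$$

Its loss $\mathcal L(t)=\frac12\int(g_t(x,u)-y)^2d\mu$ decreases to a limit $\mathcal L_\infty$. We measure the error of the kernel limit by

$$
\mathcal E_N(T)=\sup_{1\le t\le T}\ \frac1{N\min(t,N^{1-\beta})}\sum_{k<Nt}\big(\hat Y_k-g_{k/N}(X_k,u_k)\big)^2 .
$$

This controls the running mean square error. It also controls the mean square error on every window of $N^{2-\beta}$ steps.

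**Theorem 3.1.** *For every $\tau\ge1$ the following hold.*

(i) *For every $R>0$, $\mathcal E_N(RN^{1-\beta})\to0$ in probability.*

(ii) *If $\mathcal L(t)-\mathcal L_\infty=O(t^{-p})$ for some $p>0$, then there is $c>0$ such that $\mathcal E_N(cN^{1-\beta}\log N)\le N^{-c}$ w.h.p.*

*Proof.* See Section 4.

### 3.2 Dynamics after the kernel limit

Let Assumption 2.3 hold. Equip $\mathbb R^{\mathcal A}$ with the inner product $(\cdot,\cdot)_\pi$ and norm $|\cdot|$ of $L^2(\pi)$. Let $\Pi=\operatorname{diag}\pi$, and write $\tilde b=b-\pi(b)\mathbf 1$. Put

$$
\bar y(x)=\mathbb E[Y_0\mid X_0=x],\qquad q=\mu_b\int\varsigma'_x\,d\lambda,\qquad V=\frac1{1-q^2},\qquad M_k(b)=\sum_{j\ge1}q^{j-1}\tilde b(X_{k-j}).
$$

The network enters through the matrices

$$
\mathsf K_{xx'}=\mathcal K(\varsigma_x,\varsigma_{x'}),\qquad \mathsf K'_{xx'}=\mathcal K(\varsigma'_x,\varsigma_{x'}),\qquad \mathsf K''_{xx'}=\mathcal K(\varsigma'_x,\varsigma'_{x'}),
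$$

$$
\mathsf A=\mathsf K'\mathsf K^{-1},\qquad \mathsf P=\mathsf K''-\mathsf K'\mathsf K^{-1}\mathsf K'^\top,\qquad (\mathsf Q_l)_{xx'}=\int\big(\varsigma_x\varsigma_{x'}+\mathbb 1_{l<\tau}\,\mu_{b^2}\,x^\top x'\,\varsigma'_x\varsigma'_{x'}\big)\,d\lambda .
$$

By linear independence, $\mathsf K$, $\mathsf P$ and $\mathsf Q_l$ are positive definite. The target enters through $\bar y$ and the operators

$$(\mathsf H_jb)(x)=\mathbb E\big[(Y_0-\bar y(X_0))\,b(X_{-j})\mid X_0=x\big],\qquad \mathsf H=\sum_{j\ge1}q^{j-1}\mathsf H_j .$$

Under $\mu$ we have $u=u^*$, so (3.1) gives $\dot g=-\alpha\mathsf K\Pi(g-\bar y)$ for $g=g_t(\cdot,u^*)$. Thus the kernel limit learns $\bar y$ exponentially fast and never uses the past.

For $z=(a,b)\in\mathbb R^{\mathcal A}\times\mathbb R^{\mathcal A}$, define the ODE $\dot z=\mathcal V(z)$ by

$$
\dot a=\mathsf P\Pi\big(\mathsf Hb-V|\tilde b|^2a\big),\qquad \dot b=\sum_{l=1}^\tau q^{l-1}\mathsf Q_l\Pi\big(\mathsf H_l^*a-q^{l-1}|a|^2\tilde b\big),\tag{3.2}
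$$

with adjoints taken in $L^2(\pi)$. The predictor $\bar y(X_k)+a(X_k)M_k(b)$ has loss $\mathcal L_\infty+\mathcal R(z)$, where

$$\mathcal R(z)=\tfrac V2|a|^2|\tilde b|^2-(a,\mathsf Hb)_\pi .$$

Write $\varsigma=(\varsigma_x)_{x\in\mathcal A}$ and $\varsigma'=(\varsigma'_x)_{x\in\mathcal A}$. The initial condition will be

$$
\zeta_N=\sqrt\epsilon\,(\mathsf A\bar y,0)+\epsilon^{-1/2}\Big(\big\langle C_0(\varsigma'-\mathsf A\varsigma)(W_0)\big\rangle,\ \big\langle B_0\varsigma(W_0)\big\rangle-u^*\mathbf 1\Big).\tag{3.3}
$$

The second term is $N^{-\beta/2}$ times an asymptotically normal vector. Accordingly, set $\delta_N=N^{-\beta/2}$ if $\bar y=0$, and $\delta_N=\sqrt\epsilon$ otherwise. Finally, define the slow time, the horizon and the observed loss by

$$
s_k=\frac{\alpha k}{N^{2-\beta}},\qquad n_N=\lceil N^{2-\beta}\log^2N\rceil,\qquad \mathcal L^N_k=\frac1{2N}\sum_{j=k}^{k+N-1}(\hat Y_j-Y_j)^2 .
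$$

**Theorem 3.2.** *Under Assumption 2.3, w.h.p. there is a piecewise linear path $z^N$ on $[0,s_{2n_N}]$ with $z^N(0)=\zeta_N$ such that, away from its corners,*

$$
|\dot z^N(s)-\mathcal V(z^N(s))|\le N^{-c}\Big(\delta_N+\sup_{t\le s}|z^N(t)|\Big),\qquad |z^N(s)|\le\mathsf C(1+s)^{3/2}.\tag{3.4}
$$

*Moreover, for all $k\le n_N$, with $(a,b)=z^N(s_k)$,*

$$
\big|\hat Y_k-\bar y(X_k)-a(X_k)M_k(b)\big|+\big|\mathcal L^N_k-\mathcal L_\infty-\mathcal R(a,b)\big|\le N^{-c}+\mathsf C|\bar y|e^{-ck/N},\tag{3.5}
$$

$$
\max_i|\theta^i_k-\theta^i_0|+|v_k-u_k|\le N^{-(1-\beta)/2}(\log N)^{\mathsf C}.\tag{3.6}
$$

*Proof.* See Section 5.

The error in (3.4) is relative to the size of the path. This allows us to follow the path from its polynomially small initial value.

In a standard token model, all the network matrices commute with permutations of $\mathcal A$. Hence $\mathsf P\Pi$ acts as a scalar $\kappa_0>0$ on constant functions. On centred functions, $\mathsf P\Pi$ and $\mathsf Q_l\Pi$ act as scalars $\kappa>0$ and $\nu_l>0$.

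**Corollary 3.3 (Delay task).** *In a standard token model let $Y_k=\varphi(X_{k-J})$, where $J\ge1$, $\pi(\varphi)=0$ and $|\varphi|=1$. Then $g_t\equiv0$ and $\mathcal L(t)\equiv1/2$, and the following hold in probability.*

(i) *If $\tau<J$, then $\mathcal E_N(N^{1-\beta}\log^2N)\to0$.*

(ii) *If $\tau\ge J$, then*

$$
\mathcal E_N(RN^{1-\beta}\log N)\to\begin{cases}0,&R<R_*,\\ \infty,&R>R_*,\end{cases}\qquad R_*=\frac{\beta}{2\alpha\,q^{J-1}\sqrt{\kappa_0\nu_J}} .
$$

(iii) *If $J=1$ and $R>R_*$, the minimum of $\mathcal L^N_k$ over $k\le RN^{2-\beta}\log N$ is at most $q^2/2+o(1)$. Here $q^2/2\le1/128$.*

*Proof.* See Section 6.2.

The horizon in Theorem 3.1(ii) is therefore optimal up to the constant. At that horizon, the restriction to $\tau=1$ does lose generality.

### 3.3 What remains of the descent property

**Theorem 3.4.** *Fix any $\alpha>0$, $\beta\in(1/2,1)$ and $\tau\ge1$.*

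(i) *Under Assumption 2.3, w.h.p.*

$$N^{\beta-2}\sum_{k<n}\big(\mathcal L^N_k-\mathcal L_\infty\big)\le N^{-c}\qquad\text{for all }n\le n_N .$$

(ii) *Let $\ell$ be continuous and $1$-periodic. Then $\int_0^1\ell\le0$ if and only if the following holds for every $\varepsilon_0>0$. There are a standard token model, constants $\gamma,c,c_1,\mathsf C>0$ and integers $k_N\sim c_1N^{2-\beta}\log N$ such that w.h.p.*

$$
N^{\beta-2}\sum_{k<k_N}\big|\mathcal L^N_k-\mathcal L_\infty\big|\le\mathsf C,\qquad
\max_{k_N\le k\le(1+c)k_N}\Big|\frac{\mathcal L^N_k-\mathcal L_\infty}{\gamma}-\ell(s_k)\Big|\le\varepsilon_0 .\tag{3.7}
$$

*When $\int_0^1\ell\le0$, the model can also be chosen so that $\mathcal L(0)-\mathcal L_\infty\le\gamma\varepsilon_0$.*

*Proof.* See Sections 6.3 and 6.4.

The first bound in (3.7) expresses that the loss stays near the kernel plateau for most of the time before $k_N$. The window in the second bound contains order $\log N$ periods. If $\ell$ takes both signs and $\varepsilon_0$ is small, then in every period the network beats the kernel limit and afterwards becomes worse than the untrained network. The bound (3.6) holds throughout.

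**Remark 3.5.** The model and the amplitude $\gamma$ are independent of $N$, but $\gamma$ may be small compared with $\mathcal L_\infty$. Theorem 3.1 concerns predictions along the data sequence, whereas [1] treats arbitrary test functions at bounded times. We do not know whether Theorem 3.1(ii) holds without its rate condition.

## 4 Proof of the Long-Time Kernel Limit

We linearise the network, construct a comparison process from (3.1), and bound the distance between the two.

### 4.1 Reduction to the initialisation

Put $\iota=N^{1/2-\beta}\log N$, so that $\epsilon\iota=N^{-1/2}\log N$. Define

$$\phi_k=(\theta_k-\theta_0)/\epsilon,\qquad \Phi(x,v)=\big(\sigma(W_0^\top x+v),\ C_0\sigma'(W_0^\top x+v)x,\ 0\big).$$

By Lemma A.1 we may work on an event of high probability on which $\|W_0\|\lesssim1$ and the averages

$$\langle C_0\sigma(W_0^\top x+v)\rangle,\quad\langle C_0\sigma'(W_0^\top x+v)\rangle,\quad\langle B_0\sigma(W_0^\top x+v)\rangle,\quad\langle\Phi(x,v),\Phi(x',v')\rangle$$

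are within $\epsilon\iota$ of their means. This holds uniformly for $x,x'$ in a ball containing the inputs and for $|v|,|v'|\le(K_b+1)\|\sigma\|_\infty$.

**Lemma 4.1.** *Suppose that $\iota\le R\le1/\epsilon$ and $\|\phi_j\|\le R$ for all $j\le k$. Then*

$$|v_k-u_k|+\|\Phi_k-\Phi(X_k,u_k)\|\lesssim\epsilon R,\qquad |\hat Y_k-\langle\phi_k,\Phi(X_k,u_k)\rangle|\lesssim\iota+\epsilon R^2 .$$

*Proof.* For $j\le k$ we have $\|B_j\|\le K_b+1$, so $v_j$ lies in the range above. In the formula for $v_{j+1}$, replace the parameters by their initial values, then $v_j$ by $u_j$, and then the average by its mean. This gives

$$|v_{j+1}-u_{j+1}|\le\mathsf C\epsilon R+\bar q\,|v_j-u_j|+\epsilon\iota\qquad(j<k).$$

Hence $|v_k-u_k|\lesssim\epsilon R$. Since $C_0$ is centred, $|D_k|\lesssim\epsilon R$. The sum multiplying $D_k$ in (2.2) has bounded norm. The first term of (2.2) is within $O(\epsilon R)$ of $\Phi(X_k,u_k)$, because $C_0$ is bounded. This proves the first estimate.

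Next, expand $C^i_k\sigma((W^i_k)^\top X_k+v_k)$ to first order at $(C^i_0,W^i_0)$. The remainder is $O(|C^i_k-C^i_0||W^i_k-W^i_0|+|W^i_k-W^i_0|^2)$. Therefore

$$\hat Y_k=\epsilon^{-1}\langle C_0\sigma(W_0^\top X_k+v_k)\rangle+\langle\phi_k,\Phi(X_k,v_k)\rangle+O(\epsilon R^2).$$

The first term has modulus at most $\iota$. Replacing $v_k$ by $u_k$ in the second costs $O(\epsilon R^2)$. ∎

### 4.2 A comparison process

Regard $\Phi(x,u)$ also as an element of $L^2(\lambda;\mathbb R^{d+2})$, and define in that space

$$\bar\phi_t=-\alpha\int_0^t\!\!\int(g_s(x,u)-y)\,\Phi(x,u)\,d\mu\,ds,\qquad \Upsilon(T)=\sup_{t\le T+1}\|\bar\phi_t\|^2_{L^2(\lambda)}.\tag{4.1}$$

Then $g_t(x,u)=(\bar\phi_t,\Phi(x,u))_{L^2(\lambda)}$ and $\dot{\mathcal L}=-\alpha^{-1}\|\partial_t\bar\phi_t\|^2_{L^2(\lambda)}$. By Cauchy–Schwarz,

$$\|\bar\phi_t-\bar\phi_s\|^2_{L^2(\lambda)}\le\alpha(t-s)(\mathcal L(s)-\mathcal L_\infty)\qquad(s\le t).$$

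Taking $s$ large and fixed gives the first statement below. Summing over dyadic intervals gives the second, where we may assume $p<1$:

$$\Upsilon(T)=o(T)\ \text{ always},\qquad \Upsilon(T)\lesssim T^{1-p}\ \text{ under the hypothesis of Theorem 3.1(ii).}\tag{4.2}$$

Let $r_k=g_{k/N}(X_k,u_k)-Y_k$, $\bar\Phi_k=\Phi(X_k,u_k)$ and $\psi_k=-h\sum_{j<k}r_j\bar\Phi_j$.

**Lemma 4.2.** *Let $1\le T=T_N\le\epsilon^{-1}\log N$ and $\vartheta=\epsilon\Upsilon(T)+\iota\log^2N$. Then w.h.p., for all $k\le\lceil NT\rceil$,*

$$|\langle\psi_k,\bar\Phi_k\rangle-g_{k/N}(X_k,u_k)|+\epsilon\|\psi_k\|^2\lesssim\vartheta,\qquad h\sum_{j<k}|r_j|\lesssim1+k/N .$$

*Proof.* Let $\bar\phi^N_t$ be the integral in (4.1) evaluated at the $N$ initial units. The empirical kernel is within $\epsilon\iota$ of $\mathcal K$, and $\int|g_s-y|\,d\mu\le\sqrt{2\mathcal L(0)}$. Thus, for $t\le T+1$,

$$|\langle\bar\phi^N_t,\Phi(x,u)\rangle-g_t(x,u)|\lesssim T\epsilon\iota\le\vartheta,\qquad \epsilon\|\bar\phi^N_t\|^2\le\epsilon\Upsilon(T)+\mathsf C\epsilon^2T^2\iota\lesssim\vartheta .$$

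Condition on the initialisation. The maps $(g_t-y)\Phi$ and $|g_t-y|$ are bounded and Lipschitz in $(x,y,u)$, with constant $O(\sqrt T)$. By Lemma A.2, $h$ times the largest centred partial sum of either map along the chain has second moment

$$O(T^2N^{-1}\log^2N)=O(\iota^2\log^2N).$$

Both maxima are therefore at most $\iota\log^2N$ w.h.p. This proves the bound on $h\sum|r_j|$.

Since $\partial_tg_t$ is bounded, replacing the time integral in $\bar\phi^N_{k/N}$ by a Riemann sum costs $O(T/N)$. Hence $\|\psi_k-\bar\phi^N_{k/N}\|\lesssim\iota\log^2N$, which gives the remaining bounds. ∎

### 4.3 The energy estimate

*Proof of Theorem 3.1.* Set

$$d_k=\phi_k-\psi_k,\qquad E_k=\hat Y_k-g_{k/N}(X_k,u_k),\qquad x_k=\vartheta+\epsilon\max_{j\le k}\|d_j\|^2 .$$

Since $e_k=E_k+r_k$, we have

$$d_{k+1}=d_k-hE_k\bar\Phi_k-he_k(\Phi_k-\bar\Phi_k).$$

While $x_k\le1$, Lemma 4.1 applies with $R=\mathsf C\sqrt{x_k/\epsilon}$. Together with Lemma 4.2 it yields

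$$\langle d_k,\bar\Phi_k\rangle=E_k+O(x_k),\qquad\|\Phi_k-\bar\Phi_k\|\lesssim\sqrt{\epsilon x_k}.$$

Squaring the recursion gives

$$\|d_{k+1}\|^2\le\|d_k\|^2-2hE_k^2+\mathsf Ch(|E_k|+|r_k|)x_k+\mathsf Ch^2(E_k^2+\epsilon r_k^2x_k).$$

Now $\mathsf C|E_k|x_k\le E_k^2/2+\mathsf C'x_k$, and $h\epsilon r_k^2\lesssim h\epsilon T\le1$. For large $N$ we obtain

$$\|d_{k+1}\|^2\le\|d_k\|^2-hE_k^2+\mathsf Ch(1+|r_k|)x_k.\tag{4.3}$$

It follows that $x_{k+1}\le(1+\mathsf C\epsilon h(1+|r_k|))x_k$. By Lemma 4.2 and induction, $x_k\le\vartheta e^{\mathsf C\epsilon T}$ for all $k\le\lceil NT\rceil$, provided this bound is at most one.

Summing (4.3) gives $h\sum_{k<Nt}E_k^2\lesssim t\,\vartheta e^{\mathsf C\epsilon T}$ for $1\le t\le T$. Thus

$$\mathcal E_N(T)\lesssim(1+\epsilon T)\,\vartheta\,e^{\mathsf C\epsilon T}.$$

For $T=R/\epsilon$, (4.2) gives $\vartheta\to0$, which proves (i). Under the hypothesis of (ii), $\vartheta\le N^{-c_0}$ for some $c_0>0$ and all $T\le\epsilon^{-1}\log N$. Taking $T=c\,\epsilon^{-1}\log N$ with $c$ small proves (ii). ∎

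## 5 Proof of the Dynamics after the Kernel Limit

The proof of Theorem 3.2 has four steps.

1. Expand the memory and the output around $u^*$.
2. Show that the memoryless part of the error relaxes on the scale of $N$ steps.
3. Remove that part from the parameter updates and average what remains.
4. Close the a priori bounds with two Lyapunov functions.

Let $\eta=\epsilon^{1/3}$. We write $\tilde O(x)$ for a quantity bounded by $x(\log N)^{\mathsf C}$, and $\Delta$ for the forward difference in $k$. In this section, vectors indexed by units are measured in the maximum norm. Define

$$
G_k=\epsilon^{-1}\langle C_k\varsigma(W_k)\rangle-\bar y,\qquad a_k=\epsilon^{-1/2}\langle C_k\varsigma'(W_k)\rangle,\qquad b_k=\epsilon^{-1/2}\big(\langle B_k\varsigma(W_k)\rangle-u^*\mathbf 1\big),
$$

$$
z_k=(a_k,b_k),\qquad m_k=\sqrt\epsilon(\iota+|\bar y|)+\max_{j\le k}|z_j|,\qquad \bar G_k=G_k+\frac{\pi(b_k)}{1-q}\,a_k .
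$$

Let $\mathbf 1_x$ be the indicator of $x\in\mathcal A$. For $0\le l\le\tau$, define linear maps from $\mathbb R^{\mathcal A}$ to parameter space by

$$
\begin{aligned}
U_k\mathbf 1_x&=\big(\varsigma_x(W_k),\ C_k\varsigma'_x(W_k)x,\ 0\big),\\
U'_k\mathbf 1_x&=\big(\varsigma'_x(W_k),\ C_k\sigma''(W_k^\top x+u^*)x,\ 0\big),\\
T_{k,l}\mathbf 1_x&=\big(0,\ \mathbb 1_{l<\tau}B_k\varsigma'_x(W_k)x,\ \varsigma_x(W_k)\big).
\end{aligned}
$$

Transposes are defined by $(U^\top\phi)(x)=\langle U\mathbf 1_x,\phi\rangle$. The derivatives of $G_k$, $a_k$ and $b_k$ in $\theta$ are then $\epsilon^{-1}U_k^\top$, $\epsilon^{-1/2}U_k'^\top$ and $\epsilon^{-1/2}T_{k,0}^\top$.

We add to the event of Section 4.1 the conclusions of Lemmas A.1 and A.3 for the finitely many further averages used below. The rest of the argument is deterministic. On this event,

$$m_0=\tilde O(\delta_N),\qquad |G_0|\lesssim\iota+|\bar y|\le m_0/\sqrt\epsilon,\qquad N^{-1/2}\le\sqrt\epsilon\,m_0,\qquad h\lesssim\epsilon^{3/2}m_0.\tag{5.1}$$

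Let $n_*$ be the first $k$ for which

$$k=2n_N,\quad\text{or}\quad\max_i|\theta^i_k-\theta^i_0|>\eta,\quad\text{or}\quad m_k>\log^4N,\quad\text{or}\quad|G_k|>\log^9N.$$

One-step estimates below are for $k<n_*$, and summed estimates hold up to and including $n_*$. Up to errors $O(\eta)$,

$$
U_k^\top U_k=\mathsf K,\quad U_k'^\top U_k=\mathsf K',\quad U_k'^\top U'_k=\mathsf K'',\quad T_{k,0}^\top T_{k,l}=\mathsf Q_l,\quad U_k^\top T_{k,l}=U_k'^\top T_{k,l}=0.\tag{5.2}
$$

The last two identities use that $C_0$ is centred and independent of $(W_0,B_0)$. Write $K_k=U_k^\top U_k$.

Let $k_0=2\lceil\log^2N\rceil$. Induction with Lemma 4.1, taking $R=\iota$, gives $|\hat Y_k|\lesssim\iota$ and $\theta_k-\theta_0=\tilde O(h\epsilon)$ for $k\le k_0$. These first steps change $G$ by $\tilde O(h)$ and $z$ by $\tilde O(h\sqrt\epsilon)$. By (5.1), they can be absorbed in the error terms of all the summed estimates below.

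### 5.1 Expansion of the memory and the output

Put

$$w_k(b)=M_k(b)+\frac{\pi(b)}{1-q},\qquad \hat e_k(z)=\bar y(X_k)+a(X_k)M_k(b)-Y_k .$$

For fixed $z$ we have $\mathbb E[\hat e_k(z)\mid X_k]=0$.

**Lemma 5.1.** *For $k_0\le k<n_*$,*

$$e_k=\bar G_k(X_k)+\hat e_k(z_k)+\tilde O(\eta m_k),\tag{5.3}$$

$$\Phi_k=U_k\mathbf 1_{X_k}+\sqrt\epsilon\,\big(\Xi_k+\tilde O(\eta m_k)\big),\tag{5.4}$$

*where*

$$\Xi_k=w_k(b_k)\,U'_k\mathbf 1_{X_k}+a_k(X_k)\sum_{l=1}^\tau q^{l-1}T_{k,l}\mathbf 1_{X_{k-l}}.$$

*Proof.* The crude bound $|e_k|\lesssim1/\epsilon$ gives $\Delta\theta_k=O(h)$ and $\sqrt\epsilon\,\Delta b_k=O(h)$. By the mean value theorem,

$$v_{k+1}-u^*=\sqrt\epsilon\,b_k(X_k)+q_k(v_k-u^*)+O(h),$$

where $|q_k|\le(1+\bar q)/2$ and $q_k=q+O(\eta+|v_k-u^*|)$. For $k\ge k_0/2$ it follows that $|v_k-u^*|\lesssim\sqrt\epsilon\,m_k\le\eta$, and hence $q_k=q+O(\eta)$.

Iterate the recursion from step $k_0/2$. Replacing $b_{k-j}$ by $b_k$ costs $O(h\sum_jj|q|^{j-1})$. For $k\ge k_0$ we obtain

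$$v_k-u^*=\sqrt\epsilon\,\big(w_k(b_k)+O(\eta m_k)\big).$$

Since $C_0$ is centred, $\langle C_k\sigma''(W_k^\top x+v)\rangle=O(\eta)$ whenever $v-u^*=O(\eta)$. Taylor expansion in $v$ therefore gives

$$\hat Y_k=\bar y(X_k)+G_k(X_k)+a_k(X_k)w_k(b_k)+O(\eta m_k^2),\qquad D_k=\sqrt\epsilon\,\big(a_k(X_k)+O(\eta m_k)\big).$$

The first identity implies (5.3). The first term of (2.2) equals

$$U_k\mathbf 1_{X_k}+(v_k-u^*)U'_k\mathbf 1_{X_k}+O(\epsilon m_k^2).$$

The $l$-th summand of (2.2) equals $q^{l-1}T_{k,l}\mathbf 1_{X_{k-l}}+O(\eta)$. This proves (5.4). ∎

In particular, $e_k=\tilde O(1)$. Thus $\theta_k$, $U_k$, $U'_k$ and $T_{k,l}$ have increments $\tilde O(h\epsilon)$. Also $\Delta z_k=\tilde O(h\sqrt\epsilon)$ and $m_{k+1}\le2m_k$.

### 5.2 Relaxation of the fast variable

**Lemma 5.2.** *For $k\le n_*$, $\ |\bar G_k|\le\mathsf C|G_0|e^{-ck/N}+\tilde O(\eta m_k)$.*

*Proof.* For $k\le k_0$ we have $\bar G_k=G_0+\tilde O(h)+O(m_k^2)$ and $m_k\lesssim\sqrt\epsilon$, so the claim holds. For later $k$, Taylor expansion in $\theta$ gives

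$$\Delta G_k=\epsilon^{-1}U_k^\top\Delta\theta_k+\tilde O(h^2\epsilon).\tag{5.5}$$

Also $\Delta(\pi(b_k)a_k)=\tilde O(h\sqrt\epsilon\,m_k)$. By Lemma 5.1,

$$\Delta\bar G_k=-hK_k\mathbf 1_{X_k}\big(\bar G_k(X_k)+\hat e_k(z_k)\big)+\tilde O(h\eta m_k).$$

Sum over $k\le j<k'$, where $k'-k\le t_0N$ and $t_0\le1$ is a small constant. By Lemma A.3, the terms containing $\hat e_j$ contribute $\tilde O(N^{-1/2})$. Using (5.1),

$$\bar G_{k'}=\bar G_k-h\sum_{j=k}^{k'-1}K_j\mathbf 1_{X_j}\bar G_j(X_j)+\tilde O(\eta m_{k'}).$$

Grönwall's inequality gives $|\bar G_j-\bar G_k|\le\mathsf Ct_0|\bar G_k|+\tilde O(\eta m_{k'})$ on the block. Substitute this bound and average $\mathbf 1_{X_j}\mathbf 1_{X_j}^\top$ by Lemma A.3. For $k'=k+\lfloor t_0N\rfloor$ we get

$$\bar G_{k'}=(I-\alpha t_0\mathsf K\Pi)\bar G_k+\big(O(t_0^2)+o(1)\big)|\bar G_k|+\tilde O(\eta m_{k'}).$$

The operator $\mathsf K\Pi$ is self-adjoint and positive definite on $L^2(\pi)$. For small $t_0$, therefore,

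$$|\bar G_{k'}|\le(1-ct_0)|\bar G_k|+\tilde O(\eta m_{k'}).$$

Iterating over blocks proves the lemma, since $m_k$ is non-decreasing. ∎

### 5.3 Evolution of the slow variables

Let $\mathcal P_k=I-U_kK_k^{-1}U_k^\top$. This projection annihilates the range of $U_k$ and is bounded in the maximum norm. Decompose $\Delta\theta_k$ with it, and use (5.4) and (5.5):

$$
\Delta\theta_k=\epsilon\,U_kK_k^{-1}\Delta G_k-h\epsilon^{3/2}e_k\,\mathcal P_k\Xi_k+\tilde O(h\epsilon^{3/2}\eta m_k).\tag{5.6}
$$

There are $\tilde O(1/(h\epsilon))$ steps in all, so $U_kK_k^{-1}$ has total variation $\tilde O(1)$. Summation by parts bounds the partial sums of the first term by $\tilde O(\epsilon)$. The other terms sum to $\tilde O(\sqrt\epsilon)$. Hence

$$\theta_k-\theta_0=\tilde O(\sqrt\epsilon)\qquad(k\le n_*).\tag{5.7}$$

Next, apply the derivatives of $a_k$ and $b_k$ to (5.6). The Taylor remainder is $\tilde O(h^2\epsilon^{3/2})$. By (5.2),

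$$\Delta z_k=\sqrt\epsilon\,A_k\Delta G_k-h\epsilon\,e_k\,\Omega_k(z_k)+\tilde O(h\epsilon\eta m_k),$$

where

$$
\Omega_k(z)=\Big(w_k(b)\,\mathsf P\mathbf 1_{X_k},\ \ a(X_k)\sum_{l=1}^\tau q^{l-1}\mathsf Q_l\mathbf 1_{X_{k-l}}\Big),\qquad A_k=\big(U_k'^\top U_kK_k^{-1},\ T_{k,0}^\top U_kK_k^{-1}\big).
$$

We have $A_k=(\mathsf A,0)+O(\eta)$ and $\Delta A_k=\tilde O(h\epsilon)$. Put $\hat z_k=z_k-\sqrt\epsilon A_kG_k$. By (3.3), (5.1) and Lemma 5.2,

$$\hat z_0=\zeta_N+O(\eta m_0),\qquad|\hat z_k-z_k|\lesssim\sqrt\epsilon\,|G_k|\le\mathsf Cm_0e^{-ck/N}+\tilde O(\sqrt\epsilon\,m_k).\tag{5.8}$$

The term in $\Delta G_k$ cancels in $\Delta\hat z_k$, leaving $-\sqrt\epsilon(\Delta A_k)G_{k+1}$ in its place. Using (5.3), (5.8) and Lemma 5.2,

$$\Delta\hat z_k=-h\epsilon\,\hat e_k(\hat z_k)\,\Omega_k(\hat z_k)+h\epsilon\,\tilde O\big(\eta m_k+m_ke^{-ck/N}\big).$$

For fixed $z$, independence of the inputs gives

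$$
\mathbb E\big[\hat e_k(z)w_k(b)\mathbf 1_{X_k}\big]=\Pi\big(V|\tilde b|^2a-\mathsf Hb\big),\qquad
\mathbb E\big[\hat e_k(z)a(X_k)\mathbf 1_{X_{k-l}}\big]=\Pi\big(q^{l-1}|a|^2\tilde b-\mathsf H_l^*a\big).
$$

Thus $-\mathbb E[\hat e_k(z)\Omega_k(z)]=\mathcal V(z)$. By Lemma A.3, replacing the summand by its mean costs $\tilde O(\epsilon N^{-1/2})$ on each block of $N$ steps. There are $\tilde O(1/\epsilon)$ blocks, and $N^{-1/2}\le\eta m_0$. The exponential errors sum to $\tilde O(\epsilon m_n)$. We conclude that

$$\hat z_n=\zeta_N+h\epsilon\sum_{k<n}\mathcal V(\hat z_k)+\tilde O(\eta m_n)\qquad(n\le n_*).\tag{5.9}$$

### 5.4 The final steps

*Proof of Theorem 3.2.* Note that $s_k=h\epsilon k$. Let $z^N$ start at $\zeta_N$ and have slope $\mathcal V(\hat z_k)$ on $(s_k,s_{k+1})$. By (5.8) and (5.9),

$$m_k\lesssim m_0+\sup_{s\le s_k}|z^N(s)|,\qquad \dot z^N-\mathcal V(z^N)=\tilde O(\eta m_k)\ \text{ on }(s_k,s_{k+1}).$$

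This gives the first bound in (3.4) up to time $s_{n_*}$.

Write $z^N=(a,b)$ and $\bar{\mathsf Q}=\sum_{l=1}^\tau q^{2(l-1)}\mathsf Q_l$. From (3.2),

$$
\frac d{ds}\,\frac12a^\top\mathsf P^{-1}a=-\mathcal R(z^N)-\frac V2|a|^2|\tilde b|^2+\tilde O(\eta),\tag{5.10}
$$

$$
\frac d{ds}\,\frac12b^\top\bar{\mathsf Q}^{-1}b\le\mathsf C|a||b|-|a|^2|\tilde b|^2+\tilde O(\eta).
$$

Since $\mathcal R\ge-\mathcal L_\infty$, we obtain $|a|^2\lesssim1+s$, and then $|b|\lesssim(1+s)^{3/2}$. The same calculation shows that exact solutions of (3.2) exist for all positive times.

It follows that $m_{n_*}\lesssim\log^3N$. Lemma 5.2 then gives $|G_{n_*}|\lesssim\log^6N$. Together with (5.7), this forces $n_*=2n_N$, and (3.4) is proved.

Estimate (3.6) follows from (5.7) and Lemma 4.1. The output bound in (3.5) follows from (5.3), Lemma 5.2 and $z_k-z^N(s_k)=\tilde O(\eta)$. For $k<k_0$ it follows instead from $|\hat Y_k|\lesssim\iota$. Finally, $z^N$ changes by $\tilde O(\epsilon)$ in $N$ steps. Applying Lemma A.3 to $\hat e_j(z)^2$ gives the loss bound in (3.5). ∎

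## 6 Construction of the Examples

### 6.1 Comparison with exact solutions

The field $\mathcal V$ is the sum of a linear map $\Lambda$ and a homogeneous cubic.

**Lemma 6.1.** *Suppose that $\|e^{s\Lambda}\|\lesssim e^{\omega s}$ for $s\ge0$, where $\omega>0$. Put $\bar s_N=\omega^{-1}\log(1/\delta_N)$. Let $z^N$ satisfy (3.4), and let $\bar z$ solve (3.2). Assume that on an interval $[0,s']$,*

$$|\bar z(s)|\le\mathsf C_1\min(\delta_Ne^{\omega s},1),\qquad|e^{s\Lambda}(\zeta_N-\bar z(0))|\le\mathsf C_1\delta_N(1+N^{-c}e^{\omega s}).$$

*Then, for some $c'>0$ and all large $N$, we have $|z^N-\bar z|\le N^{-c'}$ on $[0,\min(s',\bar s_N+c'\log N)]$.*

*Proof.* Let $E(s)=\delta_Ne^{\omega s}$ and $D=|z^N-\bar z|/E$. While $s\le\bar s_N$ and $D\le3\mathsf C_1$, Duhamel's formula gives

$$D(s)\le\mathsf C_1e^{-\omega s}+\mathsf CN^{-c}(1+s)+\mathsf C\int_0^sE(t)^2D(t)\,dt .$$

On $[0,\bar s_N]$ we have $\int E^2\le1/(2\omega)$ and $\int E^2e^{-\omega t}dt\le\delta_N/\omega$. Grönwall's inequality yields

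$$D(s)\le\mathsf C_1e^{-\omega s}+\mathsf C(\delta_N+N^{-c}\log N).$$

So $D$ never reaches $3\mathsf C_1$, and $|z^N-\bar z|\le N^{-c''}$ up to time $\bar s_N$. After that time $\bar z$ is bounded, and the ordinary Grönwall inequality gives

$$|z^N-\bar z|\le\mathsf CN^{-c''}e^{\mathsf C(s-\bar s_N)}$$

as long as the right side is at most one. The claim follows for small $c'$. ∎

For standard token models, put $\bar\nu=\sum_{l=1}^\tau q^{2(l-1)}\nu_l$. Note that $0<q\le1/8$ and $u^*>0$.

### 6.2 The delay task

*Proof of Corollary 3.3.* Here $\bar y=0$, so $g_t\equiv0$. The only non-zero $\mathsf H_j$ is given by $\mathsf H_Jb=(\varphi,b)_\pi\mathbf 1$.

Suppose that $\tau<J$. The equation for $b$ has no linear term, so $e^{s\Lambda}=I+s\Lambda$. While $|z^N|\le\sqrt{\delta_N}$, Duhamel's formula gives

$$\sup|z^N|\le\tilde O(\delta_N)+\tilde O(N^{-c})\sup|z^N|.$$

Thus $z^N=\tilde O(\delta_N)$ throughout, and (i) follows from (3.5).

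Suppose now that $\tau\ge J$. The map $\Lambda$ is diagonalisable, with eigenvalues $0$ and $\pm\omega$, where $\omega=q^{J-1}\sqrt{\kappa_0\nu_J}$. The plane $a=a_1\mathbf 1$, $b=b_1\varphi$ is invariant, and on it

$$\dot a_1=\kappa_0b_1(q^{J-1}-Va_1b_1),\qquad\dot b_1=a_1(\nu_Jq^{J-1}-\bar\nu a_1b_1).$$

The origin is a saddle. Its unstable manifold carries a solution $z_+(s)=e^{\omega s}\mathsf e+O(e^{3\omega s})$ as $s\to-\infty$, where the eigenvector $\mathsf e$ has positive coordinates. Along it, $\rho=a_1b_1$ satisfies

$$\dot\rho=\kappa_0Vb_1^2(\rho_*-\rho)+\bar\nu a_1^2(\rho_\tau-\rho),\qquad\rho_*=q^{J-1}/V,\qquad\rho_\tau=\nu_Jq^{J-1}/\bar\nu .$$

Let $\rho_-=\min(\rho_*,\rho_\tau)$. For $0<\rho\le\rho_-$ we have $\dot\rho\ge c\rho(\rho_--\rho)$. Hence $\liminf_{s\to\infty}\rho\ge\rho_->0$.

Let $\chi_N$ be the coefficient of $\mathsf e$ in the spectral decomposition of $\zeta_N/\delta_N$. It is a combination, with non-zero coefficients, of $\pi(a)$ and $(\varphi,b)_\pi$ evaluated at $\zeta_N/\delta_N$. These two variables are uncorrelated, and the second has variance $\mu_{b^2}\int(\varphi,\varsigma)_\pi^2\,d\lambda>0$. So $\chi_N$ has a non-degenerate normal limit.

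With probability arbitrarily close to one, $|\zeta_N|/\delta_N$ and $1/|\chi_N|$ are therefore bounded by a constant. On this event, Lemma 6.1 applies on $[0,\bar s_N+S]$, for any fixed $S$, to

$$\bar z(s)=\operatorname{sgn}(\chi_N)\,z_+\big(s-\bar s_N+\omega^{-1}\log|\chi_N|\big).$$

Note that $\bar s_N=\alpha R_*\log N$. If $R<R_*$, then $\bar z$ is polynomially small up to time $\alpha R\log N$, and so is $\hat Y_k$. If $R>R_*$, then (3.5) and Lemma A.3 give

$$\mathcal E_N(RN^{1-\beta}\log N)\ge\frac V\alpha\int_0^S\rho\big(s+\omega^{-1}\log|\chi_N|\big)^2ds-o(1).$$

The right side is arbitrarily large for large $S$, which proves (ii).

If $J=1$, then $\rho_-=\rho_*$, because $\nu_l\le\nu_1$ for all $l$. So $\rho$ comes arbitrarily close to $\rho_*=1/V$. There the loss $\frac12+\frac V2\rho^2-\rho$ equals $q^2/2$, which proves (iii). ∎

### 6.3 The cumulative inequality

*Proof of Theorem 3.4(i) and of necessity in (ii).* Integrating (5.10) gives $\int_0^s\mathcal R(z^N)\le\tilde O(\eta)$. The integrand has Lipschitz constant $\tilde O(1)$, and $N^{\beta-2}\sum_ke^{-ck/N}=O(\epsilon)$. Part (i) now follows from (3.5).

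Suppose that $\int_0^1\ell>\varepsilon_0$ and that (3.7) holds. Then the sum in (i), at $n=\lfloor(1+c)k_N\rfloor$, is at least $c'\log N-\mathsf C$. This contradicts (i). ∎

### 6.4 Prescribing the loss curve

We will use $\bar y$ to set the initial condition (3.3). The next lemma makes this possible.

**Lemma 6.2.** *In a standard token model, $\mathsf A$ acts on centred functions as a scalar $A_*\ne0$.*

*Proof.* Let $\mathsf n$ be standard normal. On centred functions, $\mathsf K$ and $\mathsf K'$ act as $\mathsf k(u^*)$ and $\frac12\mathsf k'(u^*)$, where

$$\mathsf k(u)=\operatorname{Var}\sigma(\mathsf n+u)+d\,\mu_{c^2}\,\mathbb E\,\sigma'(\mathsf n+u)^2 .$$

Let $f$ be smooth, bounded, even and strictly decreasing on $(0,\infty)$. Its convolution with a centred normal density $\mathsf p$ has derivative

$$\int_0^\infty f'(t)\big(\mathsf p(t-u)-\mathsf p(t+u)\big)dt<0\qquad\text{at }u>0.$$

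This applies to $f=\sigma'^2$. For $y\neq0$ it also applies to

$$f_y(t)=\big(\sigma(t+y)-\sigma(t-y)\big)^2=\frac{\sinh^2y}{(\cosh t+\cosh y)^2}.$$

Finally, $\operatorname{Var}\sigma(\mathsf n+u)=\frac12\mathbb Ef_{\mathsf n_1}(\mathsf n_2+u)$, with $\mathsf n_1,\mathsf n_2$ independent and $\mathcal N(0,1/2)$. Hence $\mathsf k'(u^*)<0$. ∎

*Proof of sufficiency in Theorem 3.4(ii).*

**Step 1: a Riccati representation of $\ell$.** After subtracting a small constant, we may assume that $\bar\ell=\int_0^1\ell<0$. For small $\varepsilon_1>0$, the function

$$r(s)=\sqrt{\varepsilon_1|\bar\ell|}+\varepsilon_1\int_0^s(\bar\ell-\ell(t))\,dt$$

is positive, periodic and $C^1$. It satisfies $\dot r+r^2=-\varepsilon_1\ell+O(\varepsilon_1^{3/2})$. Fix $\varepsilon_1$ so that

$$\|\dot r+r^2+\varepsilon_1\ell\|_\infty<\varepsilon_1\varepsilon_0/2.\tag{6.1}$$

Put $\omega=\int_0^1r$, $\Psi(s)=\exp(2\int_0^sr)$ and $p(s)=r(s)\Psi(s)e^{-2\omega s}$. Then $p$ is positive and periodic, and

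$$\Psi(s)=2\int_{-\infty}^se^{2\omega t}p(t)\,dt,\qquad r(s)=\frac{e^{2\omega s}p(s)}{\Psi(s)}.\tag{6.2}$$

For fixed $\omega$, these formulas define $r$ from $p$ continuously in $C^1$. Multiplying $p$ by a positive constant leaves $r$ unchanged.

**Step 2: a linear flow with prescribed norm.** Choose a real trigonometric polynomial $\mathsf v$, of degree $n$, that is close to $\sqrt p$ in $C^1$. Give the space of trigonometric polynomials of degree at most $n$ the Euclidean norm

$$|f|^2=f(0)^2+\varepsilon_2\int_0^1f^2 ,$$

with $\varepsilon_2>0$ small. Let $F=\omega I+\frac d{dt}$ on this space. Then $e^{-\omega s}e^{sF}$ is translation by $s$, which is periodic in $s$. Moreover,

$$|e^{sF}\mathsf v|^2=e^{2\omega s}\Big(\mathsf v(s)^2+\varepsilon_2\int_0^1\mathsf v^2\Big).$$

Replace $p$ by the expression in brackets, and redefine $\Psi$ and $r$ by (6.2). If the approximation is close enough, (6.1) still holds. We now have

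$$\dot\Psi=2|e^{sF}\mathsf v|^2=2r\Psi .$$

Take $d=2n+2$. Identify this Euclidean space isometrically with the space of centred functions on $\mathcal A$.

**Step 3: the data.** Let

$$Y_k=\bar y(X_k)+f_1(X_k,X_{k-1})+f_2(X_k,X_{k-\tau-1}),$$

with $f_1$ and $f_2$ centred in each variable. Then $\mathsf H_1$ and $\mathsf H_{\tau+1}$ can be arbitrary operators on centred functions, and all other $\mathsf H_j$ vanish.

The equation for $a$ involves $\mathsf H=\mathsf H_1+q^\tau\mathsf H_{\tau+1}$. Because of the truncation, the equation for $b$ involves only $\mathsf H_1$. Since $q\ne0$, we can choose these two operators independently. Take

$$\mathsf H=\sqrt{\frac V{\kappa\bar\nu}}\,F,\qquad\mathsf H_1^*=\frac1{\nu_1}\sqrt{\frac{\bar\nu}{\kappa V}}\,F,\qquad\bar y=\frac{2\mathsf v}{A_*\sqrt{\bar\nu}} .$$

Pairs of centred functions form an invariant subspace for (3.2). On it, in the variables $\mathsf a=\sqrt{\bar\nu}\,a$ and $\mathsf b=\sqrt{\kappa V}\,b$,

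$$
\dot{\mathsf a}=F\mathsf b-|\mathsf b|^2\mathsf a,\qquad\dot{\mathsf b}=F\mathsf a-|\mathsf a|^2\mathsf b,\qquad\mathcal R=\frac1{\kappa\bar\nu}\Big(\frac12|\mathsf a|^2|\mathsf b|^2-(\mathsf a,F\mathsf b)_\pi\Big).
$$

**Step 4: an exact solution.** Differentiation shows that

$$\mathsf a(s)=\mathsf b(s)=\frac{\delta_Ne^{sF}\mathsf v}{\sqrt{1+\delta_N^2\Psi(s)}}$$

is a solution. Call it $\bar z$. Put $\Theta=\delta_N^2\Psi/(1+\delta_N^2\Psi)$ and $\rho=|\mathsf a|^2=r\Theta$. We have $(\mathsf a,F\mathsf a)_\pi=\frac12\dot\rho+\rho^2$ and $\dot\Theta=2r\Theta(1-\Theta)$. Therefore

$$
\mathcal R(\bar z)=-\frac{\dot\rho+\rho^2}{2\kappa\bar\nu}=-\frac{\Theta}{2\kappa\bar\nu}\big(\dot r+(2-\Theta)r^2\big).\tag{6.3}
$$

Set $\gamma=\varepsilon_1/(2\kappa\bar\nu)$. The quantity $\delta_N^2\Psi(s)$ is comparable to $e^{2\omega(s-\bar s_N)}$. By (6.1) and (6.3), there is a constant $S$ such that

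$$
\int_0^{\bar s_N+S}|\mathcal R(\bar z)|\,ds\le\mathsf C,\qquad|\mathcal R(\bar z(s))-\gamma\ell(s)|\le\tfrac34\gamma\varepsilon_0\quad\text{for }s\ge\bar s_N+S.\tag{6.4}
$$

**Step 5: return to the network.** The map $\Lambda$ annihilates pairs of constant functions. In the variables $(\mathsf a,\mathsf b)$, it acts as $F$ on centred pairs $(f,f)$ and as $-F$ on centred pairs $(f,-f)$. Hence $\|e^{s\Lambda}\|\lesssim e^{\omega s}$. By (3.3) and the choice of $\bar y$, w.h.p.

$$\zeta_N-\bar z(0)=\delta_N(\mathsf v,-\mathsf v)+O(\delta_N^3+\delta_N\iota).$$

The first term decays under $e^{s\Lambda}$. Also $|\bar z|^2\lesssim\Theta\lesssim\min(\delta_N^2e^{2\omega s},1)$. Lemma 6.1 therefore gives

$$|z^N-\bar z|\le N^{-c'}\qquad\text{on }[0,\bar s_N+c'\log N].$$

Take $k_N=\lceil(\bar s_N+S)/(h\epsilon)\rceil$, so that $c_1=(1-\beta)/(2\alpha\omega)$. For small $c$, (3.5) and (6.4) now imply (3.7).

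Finally, $\mathcal L(0)-\mathcal L_\infty=|\bar y|^2/2$. Multiplying $\mathsf v$ by a small constant makes this at most $\gamma\varepsilon_0$, and it changes neither $r$ nor $\gamma$. ∎

## Appendix A: Concentration Estimates

**Lemma A.1.** *Let $f_t(c,w,b)$ be uniformly bounded, with $t$ in a bounded subset of a Euclidean space. Suppose that $f_t$ is Lipschitz in $t$ with constant $\mathsf C(1+|w|)$. Then w.h.p. $\|W_0\|\lesssim1$ and*

$$\sup_t\Big|\langle f_t(\theta_0)\rangle-\int f_t\,d\lambda\Big|\le N^{-1/2}\log N .$$

*Proof.* The bound on $\|W_0\|$ follows from the law of large numbers. Apply Hoeffding's inequality on a net of mesh $1/N$, which has polynomial size. Passing from the net to all $t$ costs $O(1/N)$. ∎

**Lemma A.2.** *The law of $H_k$ converges to an invariant law $\mu$. Let $F_j$ be deterministic maps into a Hilbert space that are bounded and Lipschitz, with constant $R$, on a closed ball containing the chain. Then, for $n\ge2$,*

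$$\mathbb E\max_{k\le n}\Big\|\sum_{j<k}\big(F_j(H_j)-\mu(F_j)\big)\Big\|^2\lesssim R^2\,n\log^2n .$$

*Proof.* Give the states $(x,z,u)$ the metric $|(x,z)-(x',z')|+t|u-u'|$. Couple two copies of the data chain optimally. After one step, the expected distance is at most

$$(L+\mathsf Ct)|(x,z)-(x',z')|+t\bar q\,|u-u'| .$$

For small $t>0$ this is a contraction in $\mathsf{Wass}_1$. Adjoining the independent noise gives $\mu$, together with

$$\|\mathbb E[F_k(H_k)\mid H_0,\dots,H_j]-\mu(F_k)\|\lesssim Re^{-c(k-j)}\qquad(j<k).$$

So the centred sum over any interval $I$ has second moment $O(R^2|I|)$. Each initial segment is a union of $O(\log n)$ dyadic intervals of distinct lengths. Apply Cauchy–Schwarz and sum over all dyadic intervals. ∎

**Lemma A.3.** *Let the inputs be i.i.d., and let $\chi_k=\chi(X_k,X_{k-1},\dots)$ be bounded. Suppose that changing the inputs with index at most $k-j$ changes $\chi_k$ by at most $\mathsf Ce^{-cj}$. Then w.h.p., for all intervals $I\subset[0,N^2]$ of length at most $N$ and all real sequences $(c_k)$,*

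$$
\Big|h\sum_{k\in I}c_k(\chi_k-\mathbb E\chi_k)\Big|\lesssim N^{-1/2}\log N\,\Big(\max_{k\in I}|c_k|+\sum_{k,k+1\in I}|c_{k+1}-c_k|\Big).
$$

*Proof.* For $\sum_{k\in I}\chi_k$, the squares of the bounded differences add up to $O(N)$. McDiarmid's inequality and a union bound give $|\sum_{k\in I}(\chi_k-\mathbb E\chi_k)|\le\sqrt N\log N$ for all such $I$, w.h.p. Summation by parts completes the proof. ∎

The conclusion holds for all sequences at once, so $c_k$ may depend on the data. In Sections 5 and 6, $\chi_k$ is a coefficient of a polynomial in $z$, such as $\hat e_k(z)\mathbf 1_{X_k}$. The weight $c_k$ is the corresponding monomial evaluated along the path, possibly multiplied by an entry of $K_k$. Its maximum and variation over $N$ steps are $\tilde O(1)$.

## References

[1] S. C.-H. Lam, J. Sirignano, K. Spiliopoulos. Kernel limit for a class of recurrent neural networks trained on ergodic data sequences. arXiv:2308.14555.

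[2] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[3] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[4] E. Boix-Adserà, E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141.

[5] S. Alemohammad, Z. Wang, R. Balestriero, R. Baraniuk. The recurrent neural tangent kernel. arXiv:2006.10246.

[6] S. Cayci, A. Eryilmaz. Convergence of gradient descent for recurrent neural networks: a nonasymptotic analysis. arXiv:2402.12241.

[7] S. C.-H. Lam, J. Sirignano, K. Spiliopoulos. Convergence analysis of real-time recurrent learning (RTRL) for a class of recurrent neural networks. arXiv:2501.08040.

[8] C. Tallec, Y. Ollivier. Unbiasing truncated backpropagation through time. arXiv:1705.08209.

[9] A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.

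[10] Y. Bai, J. D. Lee. Beyond linearization: on quadratic and higher-order approximation of wide neural networks. ICLR, 2020.

[11] T. Kumar, B. Bordelon, S. J. Gershman, C. Pehlevan. Grokking as the transition from lazy to rich training dynamics. arXiv:2310.06110.

[12] Y. Wang, J. Yang. Identical mean-field predictions, exponentially different width requirements. arXiv:2612.44103.

[13] Y. Ger, O. Barak. Learning reveals invisible structure in low-rank RNNs. arXiv:2605.04115.

[14] N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Trans. Neural Networks 7, 1996.

[15] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Ann. Probab. 19, 1991.

[16] E. Oja. A simplified neuron model as a principal component analyzer. J. Math. Biol. 15, 1982.
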